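# Efficient Approximation Schemes for Last-stretch Drone Delivery When the Fixed Carrier Route Is a Line

Claude

*Autonomous unpublished manuscript*

**Abstract:** A truck follows a fixed route, and a drone carries parcels from the truck to the customers, one at a time. Othman, Shurbevski, Karuno and Nagamochi introduced four graph models of this task. They gave 2-approximation algorithms for metric instances in which the rendezvous points form a line, and asked whether a better ratio is possible. Under the same assumptions, we give deterministic $(1+\varepsilon)$-approximation algorithms for all four models and every $\varepsilon\in(0,1]$. The running time is $2^{O(1/\varepsilon)}$ times a fixed polynomial if the truck may wait, and $2^{O((1/\varepsilon)\log(2/\varepsilon))}$ times a fixed polynomial if it may not. We also show that all four problems are strongly NP-hard on these instances. For no $\delta\in(0,1)$ can the dependence on $\varepsilon$ be reduced to $2^{O((1/\varepsilon)^{1-\delta})}$, unless 3SAT on formulas of size $\nu$ can be solved in time $2^{O(\nu^{1-\delta/2})}$. Finally, we give a slower polynomial-time approximation scheme for metric instances whose truck route has bounded dilation.

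**Keywords:** vehicle routing, drone delivery, approximation scheme, bipartite matching, NP-hardness

## 1. Introduction

Drones can reach a customer's door without using the road network, but they carry very little. This has led to the study of delivery systems in which a truck acts as a moving depot for a drone. Murray and Chu [12] and Agatz et al. [1] studied models in which both vehicles make deliveries. In the model of Mathew et al. [10], only the drone does.

We consider the case in which the truck's route is known in advance. The route passes an ordered set $R$ of rendezvous points, and each customer in a set $C$ awaits one parcel. The drone meets the truck at a point of $R$ between any two deliveries, and the total weight of its path is to be minimized.

This scenario was formalized by Othman et al. [14]. In their Alternating Last-Stretch Delivery Problem (ALSDP), each flight starts where the preceding one ended. In their Last-Stretch Delivery Problem (LSDP), the drone may also ride on the truck. The no-wait versions, the NW-ALSDP and the NW-LSDP, forbid a flight to end at the point where it started. For metric instances in which $R$ is a line, they obtained ratio 2 in all four models [14, Theorems 4 and 5, Corollaries 2 and 3], and they left open whether this ratio can be improved. We know of no later improvement.

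Fixed truck routes have also been studied in other models. Boysen et al. [4] examined the complexity of scheduling drones along a given route and gave integer programming formulations. Krizanc et al. [8] maximized the number of deliveries made by a drone of limited range from a truck moving at constant speed on a line. Oommen and Luo [13] extended that model to several drones. The objectives and constraints of these works differ from those of Ref. [14].

We answer the question of Othman et al. by giving an efficient polynomial-time approximation scheme for each of the four problems, on the class of instances for which they proved ratio 2. For an instance of size $|I|$, ratio $1+\varepsilon$ is attained in time

- $2^{O(1/\varepsilon)}|I|^{O(1)}$ for the ALSDP and the LSDP (Theorem 3 and Corollary 1), and
- $2^{O((1/\varepsilon)\log(2/\varepsilon))}|I|^{O(1)}$ for the NW-ALSDP and the NW-LSDP (Theorem 4 and Corollary 2).

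The degree of the polynomial does not depend on $\varepsilon$, although it is much larger than in Ref. [14]. The hardness proofs of Ref. [14] do not impose the line condition, so we also prove hardness under it. This excludes a fully polynomial scheme unless P = NP (Theorem 1). It also shows that the power of $1/\varepsilon$ in our exponents cannot be lowered without a much faster algorithm for 3SAT (Theorem 2). Lastly, we obtain a polynomial-time approximation scheme when the line condition is relaxed to bounded dilation (Theorem 5).

Our schemes build on several earlier ideas. The algorithms of Ref. [14] have an additive error of at most the length of the truck's route. We apply a variant of their matching step to parts of the route, and arrange that it errs only on parts of small total length. The parts are joined by dynamic programming over sets of customers that are close to prefixes of a reference order, as in the work of Balas [3]. Charging heavily crossed places to the optimum follows Arora [2]. A running time single-exponential in $1/\varepsilon$ was obtained for the Euclidean TSP in the plane by Kisfaludi-Bak et al. [6], by a different technique. Our running-time lower bound follows the approach of Marx [9].

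Section 2 defines the problems, and Section 3 proves the hardness results. Section 4 treats a subproblem by bipartite matching. Section 5 builds the approximation schemes from it, and Section 6 lists open questions.

## 2. Preliminaries

### 2.1 Notation

We write $A\triangle B$ for the symmetric difference of two sets, and $\mu(B)$ for the Lebesgue measure of $B\subseteq\mathbb R$. The size of a multiset counts multiplicities. All weights are nonnegative rationals, and $|I|$ is the encoding length of an instance $I$.

Let $R=\{r_1,\dots,r_m\}$ be numbered in the order of the truck's route. Let $C$ be disjoint from $R$, with $|C|=n\ge1$. For a weight function $w$, put

$$x_i=\sum_{1\le j<i}w(r_jr_{j+1}),\qquad f_c(i)=w(r_ic)\quad(c\in C).$$

A *line instance* is one in which $w$ satisfies the triangle inequality and $w(r_ir_j)=|x_i-x_j|$ for all $i,j$. These are the assumptions of the approximation theorems in Ref. [14]. They imply, for all $c,i,j$, that

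$$|f_c(i)-f_c(j)|\le|x_i-x_j|, \tag{1}$$

$$|x_i-x_j|\le\kappa\,\bigl(f_c(i)+f_c(j)\bigr), \tag{2}$$

with $\kappa=1$.

More generally, an instance has *dilation at most* $\kappa\ge1$ if Eqs. (1) and (2) hold. This is the case whenever $w$ is metric and $|x_i-x_j|\le\kappa\, w(r_ir_j)$ for all $i,j$. Every instance in this paper satisfies Eq. (1).

### 2.2 Problem Models

As in Section 5 of Ref. [14], every customer is adjacent to every rendezvous point. A *sortie* $(a,c,b)$ is a flight from $r_a$ to the customer $c$ and on to $r_b$. It *launches* at $a$, *lands* at $b$, and has weight $f_c(a)+f_c(b)$, also when $a=b$.

**The ALSDP and the NW-ALSDP**

**Instance:** An ordered set $R$, a set $C$, and a weight function $w$. In the NW-ALSDP, $m>n$.

**Feasible Solution:** A *route* $P$, that is, a sequence of sorties $(i_{t-1},c_t,i_t)$, $t=1,\dots,n$, such that $C=\{c_1,\dots,c_n\}$ and $1=i_0\le i_1\le\dots\le i_n=m$. In the NW-ALSDP, these inequalities must be strict.

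**Objective:** Minimize the total weight $w(P)$ of the sorties.

In the LSDP and the NW-LSDP, the path from $r_1$ to $r_m$ may also contain *rides* from $r_i$ to $r_{i+1}$, of weight $x_{i+1}-x_i$. In the NW-LSDP, the path must be simple. The next lemma is essentially Lemma 5 of Ref. [14].

**Lemma 1** Every feasible path of the LSDP (resp., NW-LSDP) can be turned into a route of the ALSDP (resp., NW-ALSDP) of no greater weight.

*Proof.* Keep one vertex from each maximal run of consecutive vertices of $R$ on the path, choosing $r_1$ in the first run and $r_m$ in the last. Suppose that a run goes from $r_a$ to $r_b$ and that $r_v$ is kept. Rides of total weight $x_b-x_a$ disappear. By Eq. (1), the edges joining the run to customers grow by at most $(x_v-x_a)+(x_b-x_v)$ in total. A simple path stays simple. □

Hence allowing rides does not change the optimal value, which we denote by $\mathrm{OPT}$. It suffices to study the two alternating problems.

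## 3. NP-hardness for Line Instances

Let $\phi$ be a 3-CNF formula with variables $1,\dots,N$ and $M$ clauses, in which each variable occurs in at most $\Delta\ge1$ clauses. We assume that no clause contains both a variable and its negation.

We construct an instance $I_\phi$. Let $m=(\Delta+1)(3N+1)$ and $w(r_ir_j)=|i-j|$. Divide $R$ into *stations* of $\Delta+1$ consecutive points, named in order

$$Q_0,\ T_1,F_1,Q_1,\ T_2,F_2,Q_2,\ \dots,\ T_N,F_N,Q_N.$$

There are $n=3N+1+M$ customers, each of whom *likes* certain stations.

- For $0\le v\le N$, the customer $q_v$ likes $Q_v$.
- For $1\le v\le N$, the customer $u_v$ likes $Q_{v-1},T_v,F_v$, and the customer $u'_v$ likes $T_v,F_v,Q_v$.
- Each clause has a customer, who likes $T_v$ for each positive literal $v$ of the clause and $F_v$ for each negative literal $\neg v$.

Put $w(rc)=m$ if $c$ likes the station containing $r$. Otherwise put $w(rc)=m+1$, and call the edge $rc$ *heavy*. Let distinct customers be at distance $m$.

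Distinct points of $R$ are at distance between $1$ and $m-1$, and all other distances between distinct points are $m$ or $m+1$. Thus $w$ is metric, and $I_\phi$ is a line instance. Also $m>n$, since $M\le\Delta N$. A route that uses $\pi$ heavy edges, counted with multiplicity, has weight $2mn+\pi$.

**Lemma 2**

(i) If $\phi$ is satisfiable, then $I_\phi$ has a no-wait route of weight $2mn$.

(ii) If $I_\phi$ has a route of weight $2mn+\pi$, with or without waiting, then some assignment violates at most $(3\Delta+1)\pi$ clauses.

*Proof.* (i) Fix a satisfying assignment, and assign each clause to a variable that satisfies it. Serve each $q_v$ by a sortie from the first to the last point of $Q_v$. From the last point of $Q_{v-1}$, fly via $u_v$ to the first point of $T_v$ if $v$ is true, and to the first point of $F_v$ otherwise. Serve the at most $\Delta$ clauses assigned to $v$, advancing by one point with each sortie. Then fly via $u'_v$ to the first point of $Q_v$. This route has no heavy edge.

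(ii) Call a variable $v$ *spoiled* if the route misses $Q_{v-1}$ or $Q_v$, or if it uses a heavy edge with an end in $Q_{v-1}\cup T_v\cup F_v\cup Q_v$. A missed station $Q_v$ forces two heavy edges at $q_v$ and spoils at most two variables. Each heavy edge spoils at most two variables through its end in $R$. So at most $3\pi$ variables are spoiled.

Suppose that $v$ is not spoiled and that both $T_v$ and $F_v$ are visited. Then there are sorties from $Q_{v-1}$ to $T_v$, from $T_v$ to $F_v$, and from $F_v$ to $Q_v$, none with a heavy edge. Their three customers are distinct, yet all belong to $\{u_v,u'_v\}$, a contradiction.

Set $v$ true if and only if $T_v$ is visited. By the preceding paragraph, a clause is satisfied whenever it has no spoiled variable and its customer is served without a heavy edge. At most $3\Delta\pi+\pi$ clauses fail this condition. □

**Theorem 1** The ALSDP, the NW-ALSDP, the LSDP and the NW-LSDP are strongly NP-hard on line instances. Unless P = NP, none of them has a fully polynomial-time approximation scheme on line instances.

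*Proof.* Take $\Delta=M$. By Lemmas 1 and 2, in each model $\mathrm{OPT}=2mn$ if $\phi$ is satisfiable, and $\mathrm{OPT}\ge2mn+1$ otherwise. All weights are integers of value at most $m+1$. An approximation with $\varepsilon=1/(4mn)$ separates the two cases. □

For a finer bound, we use Dinur's PCP theorem of quasi-linear size [5], combined with the standard reduction of the number of occurrences [15]. Together they give the following statement. There are constants $\gamma>0$ and $\Delta$, and a polynomial-time algorithm that maps a 3-CNF formula $\psi$ of size $\nu$ to a 3-CNF formula $\phi$, such that:

- $\phi$ has $M\le\nu(\log\nu)^{O(1)}$ clauses, and each variable occurs in at most $\Delta$ of them;
- if $\psi$ is satisfiable, then so is $\phi$;
- otherwise, every assignment violates at least $\gamma M$ clauses of $\phi$.

**Theorem 2** Let $0<\delta<1$. Suppose that one of the four problems has a $(1+\varepsilon)$-approximation scheme on line instances with running time $2^{O((1/\varepsilon)^{1-\delta})}|I|^{O(1)}$. Then 3SAT on formulas of size $\nu$ can be solved in time $2^{O(\nu^{1-\delta/2})}$.

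*Proof.* Map $\psi$ to $\phi$, delete tautological clauses and unused variables, and construct $I_\phi$. Since $N\le3M$, we have $m,n=O(M)$. By Lemmas 1 and 2, $\mathrm{OPT}=2mn$ if $\psi$ is satisfiable, and $\mathrm{OPT}\ge2mn+\gamma M/(3\Delta+1)$ otherwise. The scheme separates these cases when

$$\varepsilon=\frac{\gamma M}{4(3\Delta+1)mn}.$$

Here $1/\varepsilon=O(M)\le\nu(\log\nu)^{O(1)}$, which gives the stated running time. □

The conclusion of Theorem 2 would contradict the hypothesis called Weak ETH in Ref. [11]. Neither the Exponential Time Hypothesis nor its gap version is assumed here.

## 4. A Subproblem Handled by Bipartite Matching

Our schemes cut a route into consecutive blocks, and a block may pass a customer to a neighboring block. To do so, it pays for a round trip between the customer and some point $r_u$. The neighbor then sees only an anonymous customer standing at $r_u$.

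Formally, a *proxy at* an index $u$ is an artificial customer $z$ with $f_z(i)=|x_i-x_u|$. An *item* is a customer or a proxy. Every item satisfies Eq. (1).

**The Block Problem**

**Instance:** Indices $i\le j$, a finite set $Z$ of items, and a multiset $U$ of indices from $\{1,\dots,m\}$, called *exits*, such that $q:=|Z|-|U|\ge1$. In the no-wait case, also $j-i\ge q$.

**Feasible Solution:** A *plan*, which assigns a different item to each exit and serves each of the other $q$ items by one sortie. The sorties form a sequence from $r_i$ to $r_j$, each launching where the preceding one lands. The indices along the sequence are nondecreasing, and increasing in the no-wait case.

**Objective:** Minimize the weight of the sorties plus $2f_z(u)$ for each item $z$ assigned to an exit $u$.

The following procedure adapts Procedures Alternating Path II and III of Ref. [14].

**Procedure Block**

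**Input:** An instance $(i,j,Z,U)$ of the Block Problem.

**Output:** A plan.

1. For each exit $u$, create a mandatory slot, in which an item $z$ costs $2f_z(u)$.
2. If $q=1$, create one more mandatory slot, with launch index $i$, in which $z$ costs $f_z(i)+f_z(j)$.
3. If $q\ge2$, create a mandatory slot with launch index $i$, and optional slots as follows. If waiting is allowed, create $q-1$ slots for each launch index $a$ with $i\le a\le j$. Otherwise, create one slot for each launch index $a$ with $i<a<j$. In any slot of this step with launch index $a$, an item $z$ costs $2f_z(a)$.
4. Find a minimum cost matching of items to slots that covers all items and all mandatory slots.
5. Sort the $q$ items not matched to exits by launch index. Let each land at the launch index of the next, and let the last land at $j$. Return the resulting plan.

**Lemma 3** Procedure Block runs in polynomial time. Its plan is optimal if $q=1$, and otherwise exceeds the optimum by at most $2(x_j-x_i)$.

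*Proof.* There are $|U|+1$ mandatory slots and at least $q-1$ optional slots, so the required matching exists. To compute it, add fillers that can occupy only optional slots, at cost zero, until the two sides have equal size. Then find a minimum cost perfect matching [7]. For $q=1$, matchings and plans correspond to each other and have equal costs.

Let $q\ge2$. Step 5 turns every admissible matching into a plan. Conversely, every plan gives an admissible matching by recording the exit or launch index of each item. In both directions, the two costs differ by at most

$$\sum_{(a,z,b)}|f_z(b)-f_z(a)|\le\sum_{(a,z,b)}(x_b-x_a)=x_j-x_i,$$

where the sums run over the sorties of the plan. Apply this bound once to an optimal plan and once to the returned plan. □

## 5. Approximation Schemes

### 5.1 A Common Procedure

All our schemes use one procedure. They differ only in the choice of a family $\mathcal S$ of subsets of $C$ with $\emptyset,C\in\mathcal S$.

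A *state* is a tuple $s=(i,S,U^+,U^-)$, where $1\le i\le m$ and $S\in\mathcal S$. Each of $U^+$ and $U^-$ is a multiset of at most $n$ indices having at most two distinct values. The state describes a boundary between two blocks at $r_i$. The set $S$ contains the customers that have appeared as items of earlier blocks. The multiset $U^+$ lists the proxies passed forward over the boundary, and $U^-$ lists those passed backward.

For states $s=(i,S,U^+,U^-)$ and $s'=(j,S',V^+,V^-)$ with $i\le j$ and $S\subseteq S'$, the *block* $(s,s')$ has

- end indices $i$ and $j$;
- as items, the customers of $S'\setminus S$, one proxy at each element of $U^+$, and one proxy at each element of $V^-$;
- as exits, the elements of $U^-$ and of $V^+$, with multiplicity.

Put $\Phi(s)=|S|-|U^+|+|U^-|$. The number of sorties in the block is then

$$q=\Phi(s')-\Phi(s). \tag{3}$$

**Procedure Block Path**

**Input:** An instance $I$ of the ALSDP or the NW-ALSDP, and a family $\mathcal S$.

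**Output:** A route $P$.

1. Build a digraph on the states, with an arc $(s,s')$ whenever the block $(s,s')$ is an instance of the Block Problem. The length of the arc is the cost of the plan returned by Procedure Block.
2. Find a shortest path from $(1,\emptyset,\emptyset,\emptyset)$ to $(m,C,\emptyset,\emptyset)$.
3. Concatenate the sorties of the plans on this path, replace proxies by customers as in the proof of Lemma 4, and return the result.

**Lemma 4** Procedure Block Path runs in time $|\mathcal S|^2|I|^{O(1)}$. It returns a feasible route whose weight is at most the length of the path found in Step 2.

*Proof.* There are at most $|\mathcal S|\,m^5(n+1)^4$ states. The digraph is acyclic by Eq. (3), and it has an arc from the initial state directly to the final state. So Step 2 succeeds, and the time bound follows from Lemma 3.

The concatenated sorties lead from $r_1$ to $r_m$ in the required order. By Eq. (3), there are exactly $n$ of them. Each customer is an item of exactly one block on the path.

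At an inner state of the path, each element of $U^+$ or $U^-$ is an exit of one adjacent block and gives a proxy of the other. Call this proxy the *successor* of the item assigned to that exit. The successor map is injective, and no customer is a successor. Hence the chain of successors starting at a customer never repeats an item, and it ends at an item served by a sortie. Chains of different customers are disjoint. Giving each customer the sortie at the end of its chain is therefore a bijection between the customers and the $n$ sorties. This defines a feasible route.

If an item $z$ is assigned to an exit $u$ and has successor $z'$, then Eq. (1) gives, for all $a$ and $b$,

$$f_z(a)+f_z(b)\le2f_z(u)+f_{z'}(a)+f_{z'}(b).$$

By induction along its chain, the sortie of each customer weighs at most what the plans pay for the items of that chain. Items on no chain have nonnegative cost, and the claim follows. □

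To analyze the ratio, let $d_c=\min_if_c(i)$ for each customer $c$. Let $p_c$ be the coordinate $x_i$ of a fixed index $i$ attaining this minimum. For $y\in\mathbb R$, put

$$L(y)=\{c\in C\mid p_c\le y\}.$$

By Eq. (1),

$$f_c(i)\le|x_i-p_c|+d_c. \tag{4}$$

In a line instance, Eq. (2) also gives

$$f_c(i)\ge|x_i-p_c|-d_c. \tag{5}$$

For the rest of Section 5, fix an optimal route $P^*$ with sorties $(i_{t-1},c_t,i_t)$, $t=1,\dots,n$. For $c=c_t$, write $a_c=i_{t-1}$ and $b_c=i_t$. Call $\sigma_c=[x_{a_c},x_{b_c}]$ the *span* of $c$, and let $\ell_c$ be the distance from $p_c$ to $\sigma_c$. By Eq. (2),

$$\ell_c\le|x_{a_c}-p_c|\le\kappa\bigl(f_c(a_c)+d_c\bigr)\le\kappa\bigl(f_c(a_c)+f_c(b_c)\bigr).$$

The sortie of $c$ also weighs at least $2d_c$. Therefore

$$\sum_{c\in C}d_c\le\tfrac12\,\mathrm{OPT},\qquad\sum_{c\in C}\ell_c\le\kappa\,\mathrm{OPT}. \tag{6}$$

We say that $c$ *crosses $y$ forward* if $p_c\le y\le x_{a_c}$, and *crosses $y$ backward* if $x_{b_c}\le y\le p_c$. Let $X(y)$ be the set of customers that cross $y$ in either direction, and let $J_c=\{y\mid c\in X(y)\}$. If $\ell_c>0$, then $J_c$ is the interval between $p_c$ and the nearer end of $\sigma_c$. Otherwise $J_c\subseteq\{p_c\}$. In both cases $\mu(J_c)=\ell_c$, and $|y-p_c|\le\ell_c$ for all $y\in J_c$. In particular,

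$$\int_{\mathbb R}|X(y)|\,dy\le\kappa\,\mathrm{OPT}. \tag{7}$$

Let $F\subseteq\{c\in C\mid\ell_c>0\}$. In the analysis, only customers of $F$ will be replaced by proxies. Call $y\in\mathbb R$ *covered* if $L(y)\triangle W\in\mathcal S$ for every $W\subseteq C$ that has at most one element outside $X(y)\setminus F$.

**Lemma 5** Suppose that $I$ is a line instance or that $F=\emptyset$. Let $B\subseteq\mathbb R$ be a measurable set such that every $y\notin B$ is covered. Then the route $P$ returned by Procedure Block Path satisfies

$$w(P)\le\mathrm{OPT}+2\mu(B)+4\sum_{c\in F}d_c.$$

*Proof.* By Lemma 4, it suffices to find a path of at most this length from the initial to the final state.

*Boundaries.* Call $g\in\{1,\dots,n\}$ *good* if the span of $c_g$ contains a point outside $B$, and fix such a point $y_g$. The points $y_g$ are nondecreasing in $g$. Spans have disjoint interiors, so those belonging to indices that are not good have total length at most $\mu(B)$. Let

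$$H=\{0,n\}\cup\bigcup_{g\text{ good}}\{g-1,g\}.$$

If $h<h'$ are consecutive elements of $H$, then either $h'=h+1$, or none of $h+1,\dots,h'$ is good.

For $h\in H\setminus\{0,n\}$, choose a good index $g(h)\in\{h,h+1\}$. The function $g(h)$ is nondecreasing, because $h<h'$ implies $g(h)\le h+1\le h'\le g(h')$.

*Sets.* Put $S_0=\emptyset$ and $S_n=C$. For all other $h\in H$, put

$$S_h=\{c_t\notin F\mid t\le h\}\cup\bigl(F\cap L(y_{g(h)})\bigr).$$

These sets are nested. We show that $S_h\in\mathcal S$. Write $g=g(h)$. The sets $S_h$ and $L(y_g)$ agree on $F$. Let $c=c_t\notin F$ lie in their symmetric difference, with $t\ne g$.

- If $t\le h$, then $t<g$ and $c\notin L(y_g)$, so $x_{b_c}\le y_g<p_c$.
- If $t>h$, then $t>g$ and $c\in L(y_g)$, so $p_c\le y_g\le x_{a_c}$.

Thus $S_h\triangle L(y_g)\subseteq(X(y_g)\setminus F)\cup\{c_g\}$. Since $y_g$ is covered, $S_h\in\mathcal S$.

*Proxies.* Call $c=c_t$ *late at* $h\in H$ if $c\in S_h$ and $t>h$. Call it *early at* $h$ if $c\notin S_h$ and $t\le h$. Either case requires $c\in F$ and $0<h<n$. With $g=g(h)$, define

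$$u_h(c)=\begin{cases}\min\{i_g,a_c\}&\text{if $c$ is late at $h$,}\\ \max\{i_{g-1},b_c\}&\text{if $c$ is early at $h$.}\end{cases}$$

If $c$ is late, then $t\ge g$, so $u_h(c)\in\{i_{g-1},i_g\}$. Moreover $p_c\le y_g\le x_{i_g}\le x_{b_c}$. Since $\ell_c>0$, this forces $p_c<x_{a_c}$. Hence

$$p_c\le x_{u_h(c)}\le x_{a_c}. \tag{8}$$

If $c$ is early, then $t\le g$, so again $u_h(c)\in\{i_{g-1},i_g\}$. Now $p_c>y_g\ge x_{i_{g-1}}\ge x_{a_c}$, which forces $p_c>x_{b_c}$. Hence

$$x_{b_c}\le x_{u_h(c)}\le p_c. \tag{9}$$

In each of the two cases, $u_h(c)$ is nondecreasing in $h$.

Let $U_h^+$ and $U_h^-$ be the multisets of the values $u_h(c)$ over the late and the early customers at $h$, respectively. Each has at most $n$ elements and at most two distinct values. So $s_h=(i_h,S_h,U_h^+,U_h^-)$ is a state. The states $s_0$ and $s_n$ are the initial and final states.

*Plans.* Let $h<h'$ be consecutive in $H$. Each item of the block $(s_h,s_{h'})$ stands for a customer that is late at $h$, lies in $S_{h'}\setminus S_h$, or is early at $h'$. These three classes are disjoint. Treat the item standing for $c_t$ as follows.

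- If $h<t\le h'$, serve it by a sortie from $i_{t-1}$ to $i_t$.
- If $t>h'$, then $c_t$ is late at $h'$. Assign the item to the exit of $c_t$ in $U_{h'}^+$.
- If $t\le h$, then $c_t$ is early at $h$. Assign the item to the exit of $c_t$ in $U_h^-$.

Every $c_t$ with $h<t\le h'$ belongs to one of the three classes. So does every customer that is late at $h'$ or early at $h$. Hence all exits are filled, and we obtain a plan with $q=h'-h$. In the no-wait case, $i_{h'}-i_h\ge q$ holds because $P^*$ is a no-wait route. Therefore $(s_h,s_{h'})$ is an arc.

*Costs.* A customer that is never late or early costs the same in these plans as in $P^*$. Since the sets $S_h$ are nested, no customer is late at one boundary and early at another.

Suppose that $c$ is late at some boundaries. These are consecutive in $H$. Let $v_1\le\dots\le v_e$ be the corresponding values $u_h(c)$. By Eq. (8), the total cost of the items standing for $c$ is

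$$2f_c(v_1)+2(x_{v_e}-x_{v_1})+(x_{a_c}-x_{v_e})+(x_{b_c}-x_{v_e}).$$

By Eqs. (4) and (8), and then by Eq. (5), this is at most

$$2d_c+(x_{a_c}-p_c)+(x_{b_c}-p_c)\le f_c(a_c)+f_c(b_c)+4d_c.$$

An early customer passes its boundaries in decreasing order, and the mirror image of this calculation, with Eq. (9), gives the same bound. So the plans cost at most $\mathrm{OPT}+4\sum_{c\in F}d_c$ in total.

Finally, we compare the arc lengths with these plans by Lemma 3. Nothing is lost when $h'=h+1$. Otherwise at most $2(x_{i_{h'}}-x_{i_h})$ is lost, and none of $h+1,\dots,h'$ is good. These losses sum to at most $2\mu(B)$. □

The next two subsections use an integer $k\ge1$ and the following notation. Let

$$Y=\{p_c+jd_c\mid c\in C,\ j=-k,\dots,k\},\qquad A(y)=\{c\in C\mid|y-p_c|<kd_c\}.$$

For $d_c>0$, put $\lambda_c(y)=\lceil|y-p_c|/d_c\rceil$. If $y\notin Y$ and $|y-p_c|\le kd_c$, then $c\in A(y)$.

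The set $\mathbb R\setminus Y$ consists of $O(kn)$ open intervals, which we call *cells*. On each cell, the sets $L(y)$ and $A(y)$ and the values $\lambda_c(y)$ for $c\in A(y)$ are constant. All of these can be computed without knowing $P^*$.

### 5.2 Approximation Scheme for the ALSDP and the LSDP

For $y\notin Y$, put $\Psi(y)=\sum_{c\in A(y)}2^{-\lambda_c(y)}$. Let $\mathcal S_1$ consist of $\emptyset$, $C$, and all sets $L(y)\triangle(W_1\cup W_2)$ such that

$$y\notin Y,\quad\Psi(y)\le k,\quad W_1\subseteq A(y),\quad\sum_{c\in W_1}\lambda_c(y)\le k,\quad W_2\subseteq C,\quad|W_2|\le3.$$

**Lemma 6** The family $\mathcal S_1$ has at most $2^{O(k)}n^4$ members and can be listed in time $2^{O(k)}|I|^{O(1)}$.

*Proof.* On a cell with $\Psi(y)\le k$, the number of choices for $W_1$ is at most

$$\sum_{W\subseteq A(y)}2^{\,k-\sum_{c\in W}\lambda_c(y)}=2^k\prod_{c\in A(y)}\bigl(1+2^{-\lambda_c(y)}\bigr)\le2^k\exp(\Psi(y))\le 6^k.$$

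These choices are closed under taking subsets, so backtracking lists them in polynomial time per set. There are $O(kn)$ cells and $O(n^3)$ choices for $W_2$. □

The next lemma shows that, when waiting is allowed, almost every customer crossing a point is served near that point.

**Lemma 7** Let $P^*$ be an optimal route of a line instance of the ALSDP. If two distinct customers $c$ and $c'$ cross $y$ in the same direction, then the distance from $y$ to $\sigma_c$ is at most $2(d_c+d_{c'})$.

*Proof.* By symmetry, assume that both cross forward. Let $v$ be the smallest index with $x_v=\max\{p_c,p_{c'}\}$. Then $x_v\le y$ and $v\le\min\{a_c,a_{c'}\}$. We change $P^*$ into a feasible path of the LSDP in two steps.

First, we make the path visit $r_v$. If it does not do so already, then $i_{t-1}<v<i_t$ for some $t$. Here $i_t\le\min\{a_c,a_{c'}\}$, so $c_t\notin\{c,c'\}$. Let the sortie of $c_t$ land at $v$, and ride from there to $i_t$. By Eq. (1), the weight grows by at most $2(x_{i_t}-x_v)$. In either case, this step adds at most $2(x_{a_{c'}}-x_v)$.

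Second, replace the sortie of $c$ by rides from $a_c$ to $b_c$, and insert the sortie $(v,c,v)$ at a visit of $r_v$. By Eqs. (4) and (5), this adds at most

$$(x_{b_c}-x_{a_c})+2(d_c+x_v-p_c)-(x_{a_c}+x_{b_c}-2p_c-2d_c)=4d_c-2(x_{a_c}-x_v).$$

Do the same for $c'$.

The total change is at most $4d_c+4d_{c'}-2(x_{a_c}-x_v)$. It is nonnegative by Lemma 1 and the optimality of $P^*$. Hence $x_{a_c}-y\le x_{a_c}-x_v\le2(d_c+d_{c'})$. □

**Theorem 3** For every line instance $I$ of the ALSDP and every $\varepsilon\in(0,1]$, a route $P$ with $w(P)\le(1+\varepsilon)\mathrm{OPT}$ can be computed deterministically in time $2^{O(1/\varepsilon)}|I|^{O(1)}$.

*Proof.* Let $k=\lceil14/\varepsilon\rceil$, and run Procedure Block Path with $\mathcal S_1$. Lemmas 4 and 6 give the running time. For the ratio, we apply Lemma 5 with $F=\emptyset$.

Let $K_c$ be the set of points of $J_c$ within distance $4d_c$ of $\sigma_c$. Then $\mu(K_c)\le4d_c$. Put $X_0(y)=\{c\mid y\in K_c\}$. Among the customers crossing $y$ in a given direction, let $c'$ be one with the smallest $d_{c'}$. By Lemma 7, all the others belong to $X_0(y)$. Thus

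$$|X(y)\setminus X_0(y)|\le2. \tag{10}$$

Let $\Lambda(y)$ be the sum of $\lambda_c(y)$ over all $c\in X_0(y)$ with $d_c>0$. For such a customer, $\lambda_c(y)\le\ell_c/d_c+1$. Hence Eq. (6), with $\kappa=1$, gives

$$\int\Lambda(y)\,dy\le\sum_{c\in C}4(\ell_c+d_c)\le6\,\mathrm{OPT}.$$

For each integer $j\ge1$, we have $\lambda_c(y)=j$ on a set of measure $2d_c$. Hence

$$\int\Psi(y)\,dy\le\sum_{c\in C}2d_c\sum_{j\ge1}2^{-j}\le\mathrm{OPT}.$$

Let $B$ be the union of $Y$, the sets $K_c$ with $d_c=0$, and the set of points where $\Lambda(y)>k$ or $\Psi(y)>k$. The first two parts have measure zero, so Markov's inequality gives $\mu(B)\le7\,\mathrm{OPT}/k$.

Let $y\notin B$. Every $c\in X_0(y)$ has $d_c>0$, and the values $\lambda_c(y)$ of these customers sum to at most $k$. In particular, $X_0(y)\subseteq A(y)$. If $W$ has at most one element outside $X(y)$, then by Eq. (10) it has at most three elements outside $X_0(y)$. Taking $W_1=W\cap X_0(y)$ and $W_2=W\setminus X_0(y)$ shows that $L(y)\triangle W\in\mathcal S_1$.

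So every $y\notin B$ is covered, and Lemma 5 gives $w(P)\le(1+14/k)\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}$. □

Lemma 1 carries the result over to the model with rides.

**Corollary 1** On line instances, the LSDP has a deterministic $(1+\varepsilon)$-approximation algorithm with running time $2^{O(1/\varepsilon)}|I|^{O(1)}$, for every $\varepsilon\in(0,1]$.

### 5.3 Approximation Scheme for the NW-ALSDP and the NW-LSDP

The exchange in Lemma 7 requires waiting. Without waiting, a shortage of rendezvous points can force many customers to be served far from their nearest points. We handle these customers by proxies.

Let $\mathcal S_2$ consist of $\emptyset$, $C$, and all sets $L(y)\triangle(W_1\cup W_2)$ such that

$$y\notin Y,\quad|A(y)|\le k^2,\quad W_1\subseteq A(y),\quad|W_1|\le k,\quad W_2\subseteq C,\quad|W_2|\le1.$$

Each of the $O(kn)$ cells contributes at most $(k^2+1)^k(n+1)$ sets, and these can be listed directly.

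**Theorem 4** For every line instance $I$ of the NW-ALSDP and every $\varepsilon\in(0,1]$, a no-wait route $P$ with $w(P)\le(1+\varepsilon)\mathrm{OPT}$ can be computed deterministically in time $2^{O((1/\varepsilon)\log(2/\varepsilon))}|I|^{O(1)}$.

*Proof.* Let $k=\lceil8/\varepsilon\rceil$, and run Procedure Block Path with $\mathcal S_2$. The running time follows from Lemma 4 and the size of $\mathcal S_2$.

Put $F=\{c\in C\mid\ell_c>kd_c\}$. By Eq. (6), with $\kappa=1$,

$$\sum_{c\in F}d_c\le\frac1k\sum_{c\in F}\ell_c\le\frac{\mathrm{OPT}}k.$$

Let $B$ be the union of $Y$ and the set of points where $|X(y)|>k$ or $|A(y)|>k^2$. By Eqs. (7) and (6),

$$\int|X(y)|\,dy\le\mathrm{OPT},\qquad\int|A(y)|\,dy=2k\sum_{c\in C}d_c\le k\,\mathrm{OPT}.$$

Markov's inequality gives $\mu(B)\le2\,\mathrm{OPT}/k$.

Let $y\notin B$. Every $c\in X(y)\setminus F$ satisfies $|y-p_c|\le\ell_c\le kd_c$. So $X(y)\setminus F$ is a subset of $A(y)$ with at most $k$ elements. Since also $|A(y)|\le k^2$, the point $y$ is covered. Lemma 5 now gives

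$$w(P)\le\mathrm{OPT}+\frac{4\,\mathrm{OPT}}k+\frac{4\,\mathrm{OPT}}k\le(1+\varepsilon)\mathrm{OPT}.\qquad\square$$

Lemma 1 again extends the result to rides.

**Corollary 2** On line instances, the NW-LSDP has a deterministic $(1+\varepsilon)$-approximation algorithm with running time $2^{O((1/\varepsilon)\log(2/\varepsilon))}|I|^{O(1)}$, for every $\varepsilon\in(0,1]$.

### 5.4 Truck Routes of Bounded Dilation

When $F=\emptyset$, Lemma 5 does not need the line condition. With a larger family of sets, we can therefore allow the truck's route to bend.

**Theorem 5** Let $\kappa\ge1$ and $\varepsilon\in(0,1]$. On instances of dilation at most $\kappa$, each of the four problems has a deterministic $(1+\varepsilon)$-approximation algorithm with running time $(n+1)^{O(\kappa/\varepsilon)}|I|^{O(1)}$.

*Proof.* By Lemma 1, it suffices to treat the alternating problems. Let $k=\lceil2\kappa/\varepsilon\rceil$. Run Procedure Block Path with the family of all sets $L(y)\triangle W$ such that $y\in\mathbb R$, $W\subseteq C$ and $|W|\le k+1$. This family contains $\emptyset$ and $C$, and it has at most $(n+1)^{k+2}$ members. Lemma 4 gives the running time.

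Take $F=\emptyset$ and $B=\{y\mid|X(y)|>k\}$. Every point outside $B$ is covered, and $\mu(B)\le\kappa\,\mathrm{OPT}/k$ by Eq. (7). Lemma 5 gives $w(P)\le(1+2\kappa/k)\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}$. □

## 6. Conclusion

For metric instances in which the rendezvous points form a line, we have improved the ratio 2 of Othman et al. [14] to $1+\varepsilon$ in all four last-stretch delivery models. Unless P = NP, these instances admit neither an exact polynomial-time algorithm nor a fully polynomial scheme. Theorem 2 further limits how much the dependence on $\varepsilon$ can be reduced.

Three questions remain open. The first is whether the no-wait models can also be approximated in time $2^{O(1/\varepsilon)}|I|^{O(1)}$ on line instances. The second is whether, for fixed dilation $\kappa>1$, the degree of the polynomial can be made independent of $\varepsilon$. The third is whether the polynomial factor in our running times can be made small enough for practical use.
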